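# Iterated Compositional Belief Update: A Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional update by a formula of bounded size enlarges a knowledge base in disjunctive normal form (dnf) by only a constant factor. Over a sequence of updates these factors multiply, so we ask which kinds of update can be sustained indefinitely. Fix a finite, nontrivial repertoire of satisfiable formulas, each of which may be applied to any distinct atoms. We prove a dichotomy for sequences of such updates starting from a dnf. On one side, model checking and clause entailment take polynomial time, and the result has a Boolean circuit of polynomial size. On the other, model checking is NP-complete and, unless NP ⊆ P/poly, polynomial-size circuits do not suffice, even if the initial knowledge base describes a single world. The dividing line is a decidable condition involving matroids. For example, updates of the form $a\vee b$ are tractable, while those of the form $\neg a\vee b$ are not. We extend the classification to knowledge bases built from literals and any fixed finite set of constraints, and obtain four tractable cases.

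## 1. Introduction

An agent that tracks a changing world updates its beliefs many times. The individual reports are usually small, and they come in a limited number of forms, corresponding to the actions and events that the agent knows about. The cost that matters is therefore that of a long sequence of small updates.

Delgrande, Jin, and Pelletier (2008) introduced *compositional update*, in which the effect of a sentence is determined by its syntactic structure. The operator encompasses erasure, forgetting, and Winslett's (1990) standard semantics. One of its attractions is computational: for a knowledge base in dnf and an update of bounded size, the result is a dnf of linear size, ready for the next update. However, this guarantee does not survive iteration. If all atoms are initially false, then updating by $a_1\vee b_1,\dots,a_m\vee b_m$ yields $\bigwedge_i(a_i\equiv\neg b_i)$, every dnf of which has at least $2^m$ terms.

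In this example only the representation is at fault, since the resulting beliefs are easy to reason with. We ask when that is so. *For which repertoires of update formulas does reasoning remain tractable after arbitrarily many updates?*

We answer this for all finite repertoires of satisfiable formulas. The table gives some instances, for an initial knowledge base in dnf. The letters range over distinct atoms.

| Permitted updates | Model checking |
|---|---|
| $a\vee b$ | polynomial |
| $\neg a\vee b$ | NP-complete |
| $\neg a\vee(a\wedge b)$ | polynomial |
| $a\vee(b\wedge c)$ | NP-complete |
| $(a\wedge b)\vee(a\wedge c)\vee(b\wedge c)$ | polynomial |
| both $a\vee b$ and $\neg a\vee\neg b$ | NP-complete |

The formulas in the second and third rows are logically equivalent. Thus the operator's dependence on syntax can decide whether iteration is feasible.

To explain these cases, we attach to each formula families of sets that record which combinations of errors it can repair. A repertoire is tractable when these families split, in a precise sense, into a part that propagates deterministically and a part that is a matroid. For every other repertoire, there are polynomially long sequences of updates that turn a single world into a knowledge base encoding all instances of 3SAT of a given size.

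We also determine how the repertoire interacts with the language of the initial knowledge base. For example, reasoning remains polynomial when a Horn knowledge base undergoes any number of updates by negative clauses. With updates of the form $a\vee b$, model checking becomes NP-complete.

Section 2 gives background and discusses earlier work. Section 3 develops the criterion, and Section 4 states and applies the classification. Section 5 presents the algorithm and the lower bound. Proofs are collected in the Appendix.

## 2. Background

### 2.1 Formal Preliminaries

We use a propositional language with the constant $\top$ and an unlimited supply of atoms. An *interpretation* assigns 0 or 1 to each atom under discussion, and $atom(\mu)$ is the set of atoms of $\mu$. A *term* is a consistent conjunction of literals, regarded also as a partial assignment; $\top$ is the empty term. We write $\omega[t]$ for the interpretation that agrees with $t$ on $atom(t)$ and with $\omega$ elsewhere. A *clause* is a disjunction of literals on distinct atoms.

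A formula is *Horn*, *dual Horn*, *Krom*, or *unit* if it is equivalent to a conjunction of clauses each having, respectively, at most one positive literal, at most one negative literal, at most two literals, or at most one literal. Equivalently, all its prime implicates have that form. It is *affine* if it is equivalent to a system of linear equations modulo 2. A set of formulas has one of these properties if all its members do.

### 2.2 Compositional Update

Let $T(\mu)$ be the set of consistent disjuncts obtained from $\mu$ by moving negations inward and distributing conjunction over disjunction. Subsumed disjuncts are kept. We take the dnf characterization of Delgrande et al. (2008, Theorems 3 and 17) as the definition of compositional update:

$$Mod(\psi\diamond\mu)=\{\omega[t]\mid \omega\in Mod(\psi),\ t\in T(\mu)\}.$$

Their other update and erasure operators are special cases. Erasure of $\mu$ is update by $\top\vee\neg\mu$, and forgetting $p$ is update by $p\vee\neg p$. The operator $\diamond^{pi}$ updates by the disjunction of the prime implicants of $\mu$. The standard semantics updates by the disjunction of the models of $\mu$ over $atom(\mu)$.

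For a sequence $\pi=(\mu_1,\dots,\mu_m)$, let $\psi\diamond\pi$ be the result of performing the updates from left to right. Its models are the endpoints of the *runs* $\omega_0,\dots,\omega_m$, where $\omega_0\models\psi$ and $\omega_i=\omega_{i-1}[t_i]$ for some $t_i\in T(\mu_i)$.

**Definition 1** *A* repertoire *is a finite set $\Gamma$ of satisfiable formulas that is nontrivial, in that $T(\mu)$ contains a nonempty term for some $\mu\in\Gamma$. A* $\Gamma$-update *is obtained from a member of $\Gamma$ by an injective renaming of atoms.*

*For a finite set $\Delta$ of formulas, a* $\Delta$-base *is a conjunction of literals and of formulas obtained from members of $\Delta$ by substituting atoms for atoms.*

To permit repeated or negated atoms in updates, one adds the finitely many satisfiable variants to $\Gamma$.

We study two problems for fixed $\Delta$ and $\Gamma$. The input contains a $\Delta$-base $\psi$ and a sequence $\pi$ of $\Gamma$-updates. *Model checking* asks whether a given interpretation satisfies $\psi\diamond\pi$. *Clause entailment* asks whether $\psi\diamond\pi$ entails a given clause.

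### 2.3 Complexes and Matroids

A *complex* $K$ on a finite set is a nonempty family of subsets, called *faces*, that is closed under taking subsets. A *conflict* is a minimal non-face. We write $F+e$ for $F\cup\{e\}$. The *direct sum* $\oplus$ of complexes on disjoint sets consists of the unions of one face from each.

For a face $C$ and a set $P$ disjoint from it, the *minor* $K[P/C]$ is the complex

$$\{F\subseteq P\mid F\cup C\in K\}.$$

A minor of a minor is a minor, and each conflict of a minor is contained in a conflict of $K$.

A complex is a *matroid* if, for faces $I,J$ with $|I|<|J|$, there is $e\in J\setminus I$ such that $I+e$ is a face. This is equivalent to the *elimination property*: for distinct conflicts $C,C'$ and $e\in C\cap C'$, the set $(C\cup C')\setminus\{e\}$ is not a face. Minors and direct sums of matroids are matroids (see Oxley, 2011).

We use two classical results.

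- Given two matroids on the same set, with polynomial-time tests for faces, a largest common face can be found in polynomial time (Edmonds, 1979).
- If $\Delta$ is not Horn, dual Horn, Krom, or affine, then every Boolean relation is definable by an existentially quantified $\Delta$-base (Schaefer, 1978, Theorem 3.0). In each of those four classes, satisfiability is polynomial.

### 2.4 Earlier Work

Eiter and Gottlob (1992) showed that, for several model-based operators, inference is tractable after one bounded Horn update of a Horn knowledge base. Gogic, Papadimitriou, and Sideri (1998) observed that the result need not be Horn, which obstructs iteration, and turned to approximations. Creignou, Ktari, and Papini (2018) refine update operators so that they stay within a fragment.

Liberatore (1997, 2000) analyzed the complexity of iterated revision and of many update operators. Cadoli, Donini, Liberatore, and Schaerf (1999) studied the size of the result, including after repeated changes of bounded size. Scheck, Niveau, and Zanuttini (2021) compare languages for nondeterministic actions, one of which has sequential composition. These works treat particular operators, fragments, or languages. We know of no earlier classification of all finite repertoires for compositional update.

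The form of our theorem follows Schaefer (1978). The closest techniques come from constraint satisfaction with two occurrences per variable. Feder (2001) showed that, in the presence of constants, a relation that is not a delta-matroid removes the effect of the occurrence bound. Feder and Ford (2006) and Kazda, Kolmogorov, and Rolínek (2018) give algorithms and classifications on the other side of that line.

We borrow Feder's idea that a failure of exchange allows information to be copied. Those theorems do not directly settle our problem. Updates are ordered in time, the constraint that an update imposes depends on the interpretation being checked, and some tractable repertoires mix matroids with non-matroids.

## 3. The Approach

### 3.1 Intuitions

Fix an interpretation $x$, the *target*, and ask whether some run ends in $x$. Call an atom *right* at a given moment if it has its target value, and *wrong* otherwise. An update may leave an atom wrong, provided that a later update repairs it.

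Suppose that the target makes every atom true. An update by $a\vee b$ can repair either atom, but not both. It presents a *choice*, and coordinating many such choices is a bipartite matching problem.

An update by $\top\vee(a\wedge\neg b)$ can repair $a$, but only by spoiling $b$. It presents a *dependence*: if $b$ will be repaired later, then $a$ can be repaired now. Dependences alone can be resolved by working backward through the sequence.

Difficulty arises when a single choice has several consequences. This happens directly with $a\vee(b\wedge c)$, and indirectly when a choice feeds several dependences. A formula may also treat atoms with target value 1 quite differently from those with target value 0, so the two kinds must be distinguished.

### 3.2 Transfer Complexes

Each atom $p$ of an update gives rise to two elements. The *entry* $p^-$ is read as "$p$ may be wrong before the update". The *exit* $p^+$ is read as "$p$ must be right after it". Both have *sign* $x(p)$.

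**Definition 2** *For satisfiable $\mu$, the* transfer complex *$K(\mu,x)$ is defined on the entries and exits of $atom(\mu)$. A set $F$ is a face iff some $t\in T(\mu)$, called a* witness, *satisfies the following for every $p$:*

1. *If $p^+\in F$ and $p\in atom(t)$, then $t(p)=x(p)$.*
2. *If $p^-,p^+\in F$, then $p\in atom(t)$.*

*For satisfiable $\psi$, and $x$ defined on $V\supseteq atom(\psi)$, the* base complex *$K_0(\psi,x)$ is defined on the exits of $V$. A set $F$ is a face iff some model of $\psi$ agrees with $x$ on every $p$ with $p^+\in F$.*

**Observation 1** *Whether a set not containing $p^+$ is a face depends neither on $x(p)$ nor on whether it contains $p^-$. In particular, a conflict containing $p^-$ also contains $p^+$.*

Now let $\psi$ and the members of $\pi=(\mu_1,\dots,\mu_m)$ be satisfiable. Let $x$ be defined on a finite set $V$ containing all their atoms, and let $Q\subseteq V$. Put $K_0=K_0(\psi,x)$ and $K_i=K(\mu_i,x)$, and give the elements of $K_i$ the subscript $i$.

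For an atom $p$, let $i_0=0$, and let $i_1<\dots<i_r$ be the positions of the updates containing $p$. The *links* of $p$ are

$$\{p^+_{i_{j-1}},\,p^-_{i_j}\}\quad(1\le j\le r),\qquad\text{together with }\{p^+_{i_r}\}\text{ if }p\in Q.$$

A two-element link says that either one step delivers $p$ right or the next is prepared to receive it wrong. The links are pairwise disjoint.

**Lemma 1** *Some model of $\psi\diamond\pi$ agrees with $x$ on $Q$ iff some face of $K_0\oplus\dots\oplus K_m$ meets every link.*

### 3.3 Tameness

The criterion has a parameter $D$, the set of signs that are to be handled deterministically.

**Definition 3** *Let $D\subseteq\{0,1\}$. Call an element* rigid *if its sign is in $D$, and* loose *otherwise. A transfer or base complex $K$, with set $L$ of loose elements, is* $D$-tame *if:*

**(T1)** *Whenever a conflict contains a rigid entry, all its other elements are rigid exits.*

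**(T2)** *For every face $G$ consisting of rigid exits, $K[L/G]$ is a matroid.*

*A formula $\mu$ is $D$-tame if $K(\mu,x)$ is $D$-tame for every $x$. A repertoire is $D$-tame if all its members are, and* tame *if it is $D$-tame for some $D$.*

Tameness is decidable by a finite check. For $D=\emptyset$ it says that every transfer complex is a matroid. For $D=\{0,1\}$ it says that no conflict contains two entries.

## 4. Analysis of Iterated Compositional Update

Our main result is the following.

**Theorem 1** *Let $\Gamma$ be a repertoire and $\Delta$ a finite set of formulas. Suppose that one of these conditions holds:*

- **(a)** *$\Gamma$ is $\{0,1\}$-tame, and $\Delta$ is Horn, dual Horn, Krom, or affine.*
- **(b)** *$\Gamma$ is $\{1\}$-tame, and $\Delta$ is Horn.*
- **(c)** *$\Gamma$ is $\{0\}$-tame, and $\Delta$ is dual Horn.*
- **(d)** *$\Gamma$ is $\emptyset$-tame, and $\Delta$ is unit.*

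*Then model checking and clause entailment are in P, and a Boolean circuit equivalent to $\psi\diamond\pi$ can be constructed in polynomial time.*

*If none holds, then model checking is NP-complete and clause entailment is coNP-complete. Moreover, unless NP ⊆ P/poly, no polynomial in $|\psi|+|\pi|$ bounds the circuit size of $\psi\diamond\pi$.*

For knowledge bases in dnf, only the repertoire matters.

**Corollary 1** *If $\Gamma$ is tame, the positive conclusions of Theorem 1 hold for all $\psi$ in dnf. Otherwise the negative conclusions hold even when $\psi$ is a single term that assigns every atom.*

The size lower bound of Delgrande et al. (2008, Theorem 19) uses a knowledge base in conjunctive normal form and an update of unbounded size. Corollary 1 shows that the same obstacle arises within their favourable setting, through iteration alone.

For familiar kinds of formula the criterion becomes explicit. If $\mu$ has no negations, we regard its terms as sets of atoms. For $X\subseteq atom(\mu)$ containing at least one term, let $J(\mu,X)$ be the complex on $X$ consisting of all subsets of those terms that lie within $X$.

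**Theorem 2**

1. *If $\mu$ is satisfiable and the sets $atom(t)$, for $t\in T(\mu)$, form a chain under inclusion, then $\mu$ is $\{0,1\}$-tame.*
2. *Every term is $D$-tame for every $D$. For any literals $l_1,\dots,l_k$, the formula $\top\vee l_1\vee\dots\vee l_k$ is $\emptyset$-tame.*
3. *A repertoire without negations is tame iff it is $\{0\}$-tame, and this holds iff all its complexes $J(\mu,X)$ are matroids. In particular, a repertoire of monotone formulas is tame under $\diamond^{pi}$ iff the prime implicants of each member are the maximal faces of a matroid.*
4. *A repertoire of clauses is tame iff the literals in its non-unit clauses are all positive or all negative. It is then $\{0\}$-tame or $\{1\}$-tame, respectively.*

Part 1 covers the standard semantics, forgetting, and erasure of clauses, in any mixture. It also covers arbitrary clauses once they are rewritten as

$$l_1\vee(\bar l_1\wedge l_2)\vee(\bar l_1\wedge\bar l_2\wedge l_3)\vee\cdots,$$

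although this rewriting changes the update. Part 2 covers erasure of terms. Part 3 covers prime implicant update by "at least $k$ of these atoms are true". Parts 1, 3, and 4 give the table in Section 1.

**Example 1** *Each of the following formulas is $D$-tame for exactly one $D$.*

| Formula | $D$ |
|---|---|
| $\top\vee(a\wedge\neg b)$ | $\{0,1\}$ |
| $\neg a\vee\neg b$ | $\{1\}$ |
| $a\vee b$ | $\{0\}$ |
| $\top\vee a\vee\neg b$ | $\emptyset$ |

So none of the four cases of Theorem 1 can be omitted, and any two of these formulas together form a hard repertoire. The first erases a clause and the last erases a term. Thus, starting from a dnf, either kind of erasure can be iterated tractably, but their combination is NP-complete.

## 5. Algorithms and Complexity

### 5.1 An Algorithm

The following procedure decides whether $\psi\diamond\pi$ has a model that agrees with $x$ on $Q$. It settles the rigid elements in one backward pass and leaves the loose ones to matroid intersection. Here $L_i$ is the set of loose elements of $K_i$. A link is called loose or rigid according to its elements.

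**Algorithm** $Reach_D(\psi,\pi,x,Q)$

1. If $\psi$ is unsatisfiable, return *no*.
2. For $i=m,m-1,\dots,0$:
   - Let $G_i$ be the set of rigid exits of $K_i$ that lie in a link disjoint from $H_{i+1}\cup\dots\cup H_m$.
   - If $G_i\notin K_i$, return *no*.
   - Let $H_i$ be the set of rigid entries $e$ of $K_i$ with $G_i+e\in K_i$.
3. Return *yes* iff some face of $M=\bigoplus_i K_i[L_i/G_i]$ meets every loose link.

The procedure needs no bound on the size of the updates.

**Theorem 3** *Suppose that every update is $D$-tame and given in dnf. Suppose that $\psi$ is given as a conjunction of clauses or equations of a kind paired with $D$ in Theorem 1. Then $Reach_D$ is correct and runs in polynomial time.*

### 5.2 Complexity

For the lower bounds, let $\mathcal C_n$, where $n\ge3$, be the set of all three-literal clauses over $v_1,\dots,v_n$. As in Cadoli et al. (1999), we construct one knowledge base that serves for all subsets of $\mathcal C_n$.

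**Theorem 4** *Suppose that none of (a)–(d) holds. In time polynomial in $n$, one can construct a $\Delta$-base $\psi_n$, a sequence $\pi_n$ of $\Gamma$-updates and, given any $\beta\subseteq\mathcal C_n$, an interpretation $x_\beta$, such that*

$$x_\beta\models\psi_n\diamond\pi_n\quad\text{iff}\quad\beta\text{ is satisfiable}.$$

*Here $\psi_n$ and $\pi_n$ do not depend on $\beta$. If $\Delta=\emptyset$, then $\psi_n$ is a term that assigns every atom.*

The proof first finds the signs on which a choice can be simulated, and shows that (T1) holds for the remaining signs. If some sign admits a choice, the failure of (a)–(d) yields a choice between one repair and two, from which we build truth assignments. If neither sign does, Schaefer's theorem applies. No assumption is made that $\Gamma$ contains updates by literals.

## 6. Conclusion

We have classified iterated compositional update for every finite repertoire and every finite constraint language, with literals, for the initial knowledge base. Backward propagation followed by matroid intersection handles the four tractable cases. In all others, model checking is NP-complete and polynomial-size circuits are ruled out unless NP ⊆ P/poly.

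Two questions remain. First, our upper bound produces circuits, and we have not determined which tame repertoires also admit equivalent *formulas* of polynomial size. Second, Lemma 1 uses the fact that the terms available to an update do not depend on the current world. A corresponding classification for minimal-change operators would need a different argument.

## Appendix A. Proof of Theorems

**Proof of Lemma 1.** Take a run that ends in agreement with $x$ on $Q$. In $K_i$, select the exits of the atoms that are right in $\omega_i$ and, if $i\ge1$, the entries of those that are wrong in $\omega_{i-1}$. This is a face, witnessed by $t_i$, or by $\omega_0$ if $i=0$. An atom does not change between consecutive occurrences or after its last occurrence. Hence every link is met.

Conversely, let $F=F_0\cup\dots\cup F_m$ be a face meeting every link. Choose a model $\omega_0$ witnessing $F_0$ and terms $t_i$ witnessing $F_i$, and form the run. We show by induction on $i$ that $p_i^+\in F$ implies $\omega_i(p)=x(p)$.

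This holds for $i=0$. For $i\ge1$, it follows from condition 1 of Definition 2 if $p\in atom(t_i)$. Otherwise condition 2 gives $p_i^-\notin F$. The preceding exit of $p$ is then in $F$, so $p$ was right at that point and has not changed since. The singleton links now give agreement on $Q$. □

**Proof of Theorem 1 and Corollary 1.** We use Theorems 3 and 4, which are proved independently below.

In cases (a)–(d), the finitely many members of $\Gamma$ and $\Delta$ can be put in the forms required by Theorem 3. For model checking, take $Q=V$. For entailment, let $Q$ be the atoms of the clause, let $x$ falsify the clause, and negate the answer. The standard simulation of polynomial-time algorithms by circuits, with $\psi$ and $\pi$ held fixed, gives the required circuit.

In general, model checking and non-entailment are in NP, since one can guess a run. If (a)–(d) fail, Theorem 4 reduces 3SAT to model checking. It also reduces 3SAT to non-entailment of the clause falsified only by $x_\beta$. Polynomial-size circuits for $\psi_n\diamond\pi_n$ would serve as advice for 3SAT, giving NP ⊆ P/poly.

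For the corollary take $\Delta=\emptyset$. Then one of (a)–(d) holds iff $\Gamma$ is tame. Update distributes over disjunctions in the knowledge base, so a dnf can be treated term by term. The negative part follows from the last sentence of Theorem 4. □

**Proof of Theorem 2.** For a set $X$ of atoms, write $X^-$ and $X^+$ for its entries and exits. The *doubling* of a complex $J$ on $X$ is the complex on $X^-\cup X^+$ in which $F$ is a face iff $\{p\mid p^-,p^+\in F\}\in J$. Its conflicts are the sets $C^-\cup C^+$ for conflicts $C$ of $J$. By the elimination property, it is a matroid iff $J$ is.

*Part 1.* Suppose that a conflict $C$ contains distinct entries $p^-,q^-$, and hence also $p^+,q^+$. Let $t$ witness $C\setminus\{p^-\}$ and $t'$ witness $C\setminus\{q^-\}$. By symmetry assume $atom(t')\subseteq atom(t)$. Since $p\in atom(t')$, the term $t$ witnesses $C$, a contradiction.

*Part 2.* For a term, every conflict is a single exit, which gives (T1) and (T2). For $\top\vee l_1\vee\dots\vee l_k$, the transfer complex is the doubling of a matroid. The nonempty faces of that matroid are the sets $\{p\}$ such that some $l_i$ on $p$ is true under $x$.

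*Part 3.* Let $X$ be the set of atoms of $\mu$ that are true under $x$, and let $K=K(\mu,x)$. For $p\notin X$, the set $\{p^-,p^+\}$ is not a face. By Observation 1, it is the only possible conflict containing $p^-$. So (T1) holds for $D=\{0\}$.

If $Z\cap X=\emptyset$, then $Z^+$ is a face iff some term avoids $Z$. In that case $K[X^-\cup X^+/Z^+]$ is the doubling of $J(\mu,atom(\mu)\setminus Z)[X/\emptyset]$. Hence $\mu$ is $\{0\}$-tame if all the complexes $J$ are matroids.

Conversely, suppose that $J(\mu,X)$ is not a matroid. Let $x$ be true exactly on $X$, and take $Z=atom(\mu)\setminus X$. The minor above is then not a matroid, so (T2) fails for $D=\{0\}$ and for $D=\emptyset$. Also, $J(\mu,X)$ has a conflict with at least two elements. Thus some conflict of $K$ contains two entries of sign 1, and (T1) fails whenever $1\in D$.

For the statement about $\diamond^{pi}$, the terms are the prime implicants, which are the maximal faces of $J(\mu,atom(\mu))$. If this complex is a matroid and $X$ contains a maximal face, then every face within $X$ extends to a maximal face within $X$. So $J(\mu,X)$ is a minor of it, and is a matroid.

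*Part 4.* Sufficiency follows from parts 2 and 3 and the symmetry between 0 and 1. For necessity, consider a clause on a set $V$ of at least two atoms.

If $x$ makes all its literals true, then $\{p^-,p^+,q^-,q^+\}$ is a conflict for all distinct $p,q\in V$. So (T1) excludes from $D$ every value that makes one of these literals true. If both positive and negative literals occur in non-unit clauses, only $D=\emptyset$ remains.

If $x$ makes all the literals false, then $V^+$ and $\{p^-,p^+\}$ are conflicts. Their union without $p^+$ is a face. So the clause is not $\emptyset$-tame. □

**Proof for Example 1.** Theorem 2 gives the stated tameness, and the proof of part 4 gives uniqueness for the two clauses.

For $\top\vee a\vee\neg b$, the target $(a,b)=(1,0)$ has the conflict $\{a^-,a^+,b^-,b^+\}$. This forces $D=\emptyset$.

For $\top\vee(a\wedge\neg b)$, the target $(1,1)$ has conflicts $\{b^-,b^+\}$ and $\{a^-,a^+,b^+\}$. They violate elimination at $b^+$, so (T2) forces $1\in D$. The target $(0,0)$ similarly forces $0\in D$. □

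**Proof of Theorem 3.** Assume that $\psi$ is satisfiable. We first check that $K_0$ is $D$-tame. Condition (T1) is vacuous, and so is (T2) if $D=\{0,1\}$. The conflicts of $K_0$ correspond to the prime implicates of $\psi$ falsified by $x$. In cases (b)–(d), each therefore contains at most one loose element. So all conflicts of $K_0[L_0/G]$ are singletons, and it is a matroid.

Suppose that a face $F=\bigcup_iF_i$ meets every link. We show by downward induction that $G_i\subseteq F_i$ and that all rigid entries of $F_i$ lie in $H_i$.

An exit in $G_i$ either forms a singleton link or is linked to a rigid entry outside $H_j$, for some $j>i$. By induction such an entry is not in $F$. Hence the exit is in $F_i$. For a rigid entry $e\in F_i$ we then have $G_i+e\subseteq F_i$, so $e\in H_i$. This completes the induction. It follows that step 2 does not reject, and that the loose elements of $F$ form the face required in step 3.

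Conversely, suppose that step 3 finds $\bigcup_iF'_i$, so that $F'_i\cup G_i\in K_i$. Put $F_i=F'_i\cup G_i\cup H_i$. A conflict within $F_i$ would contain some $e\in H_i$. By (T1) it would lie within $G_i+e$, which is a face. Hence $F_i\in K_i$. The sets $F'_i$ meet every loose link, and by construction the sets $G_i$ and $H_i$ meet every rigid link. Correctness follows from Lemma 1.

Faces of $K_i$, for $i\ge1$, are tested by inspecting the terms of $\mu_i$. Faces of $K_0$ are tested by a polynomial satisfiability check. By (T2), $M$ is a matroid. The sets having at most one element from each loose link, and no other elements, form a second matroid. Step 3 asks for a common face with as many elements as there are loose links, so Edmonds' algorithm applies. □

### Networks

The remainder of the Appendix proves Theorem 4. Fix $\Gamma$ and $\Delta$. Since $\Gamma$ is nontrivial, we can also fix $\nu\in\Gamma$, a term $t_*\in T(\nu)$, an atom $q_*\in atom(t_*)$, and an assignment $y_*$ to $atom(\nu)$ that extends $t_*$.

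A *node* is a $\Gamma$-update or a satisfiable $\Delta$-base, together with a target on its own atoms. It carries the corresponding transfer or base complex. A *network* is a list of nodes with disjoint sets of elements, together with pairwise disjoint *links*. Each link consists either of one exit, or of an exit and an entry of the same sign in a later node.

The elements in no link are the *ports*. A set of ports is *feasible* if it is contained in a face of the direct sum that meets every link. The network *realizes* the complex of its feasible sets, each port retaining its sign and its status as entry or exit.

A base consisting of one literal has a single exit. By choosing the literal and the target, we can give this exit either sign, and make it either a face or a conflict. This provides two operations.

- To *drop* an entry, link it to a new first node whose single exit is a face. Feasibility for the remaining ports is unchanged.
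- To *fix* an entry $e$, link it to a new first node whose single exit is a conflict. To fix an exit $e$, make $\{e\}$ a link. In both cases, $F$ becomes feasible iff $F+e$ was feasible.

**Lemma 2** *Let $K'=K[P/C]$ be a minor of the complex of a node. If every element of $P$ lies in a conflict of $K'$, then $K'$ is realizable.*

**Proof of Lemma 2.** In $K(\nu,y_*)$, all the exits together with $q_*^-$ form a face. Fix the exits and drop the other entries. The resulting network $E$ has the single port $q_*^-$, which is feasible.

Consider each atom $p$ of the given node with $p^+\notin P\cup C$. By Observation 1, $K'$ does not depend on $x(p)$. Also $p^-\notin P$, since it would lie in no conflict of $K'$. We may therefore set $x(p)=y_*(q_*)$ without changing $K'$ or the signs of its elements. Link $p^+$ to the port of a new copy of $E$, placed later. This imposes no constraint.

Finally, fix the elements of $C$ and drop the entries outside $P\cup C$. □

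Let $B_k$ be the complex of all proper subsets of a $k$-element set. If $C$ is a conflict of a node and $\emptyset\ne P\subseteq C$, then $K[P/(C\setminus P)]$ is $B_{|P|}$. By Lemma 2 it is realizable.

Call a sign *flexible* if $B_4$ is realizable with two entries and two exits, all of that sign. Fixing two ports then realizes $B_2$ with two entries, and also $B_2$ with two exits.

**Lemma 3** *Let $e,f$ be distinct ports of a network that have the same flexible sign. By adding a bounded number of nodes, one can* tie *$e$ to $f$. That is, they cease to be ports, and a set $F$ of the other ports becomes feasible iff $F+e$ or $F+f$ was feasible.*

**Proof of Lemma 3.** If $e$ is an entry, place a two-exit $B_2$ before the network and link one of its ports to $e$. Selecting its other port forces $e$ to be selected, and otherwise nothing is imposed. That port is thus an exit that behaves exactly as $e$ did. The same applies to $f$, so we may assume that both are exits.

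Place a two-entry $B_2$ after the network and link its ports to $e$ and $f$. It can meet either new link, but not both. So the requirement imposed is exactly that $e$ or $f$ be selected. □

**From now on, let $D$ be the set of signs that are not flexible.**

**Lemma 4** *Every transfer complex of every member of $\Gamma$ satisfies (T1) for $D$.*

**Proof of Lemma 4.** Let a conflict $C$ contain a rigid entry $p^-$, and hence $p^+$. There are two ways in which it could violate (T1).

If $C$ contains a loose exit $q^+$, take two networks realizing $B_3$ on $\{p^-,p^+,q^+\}$. Tie the two copies of $q^+$.

If $C$ contains another entry $q^-$, it also contains $q^+$. Place a network realizing $B_3$ on $\{p^-,p^+,q^+\}$ before one realizing $B_3$ on $\{p^-,p^+,q^-\}$. Link $q^+$ to $q^-$.

In both cases four ports remain, namely two copies of $p^-$ and two of $p^+$. A set of them is feasible iff it omits at least one. So the sign of $p^-$ is flexible, a contradiction. □

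A *fork* is a complex on three elements whose maximal faces are $\{e\}$ and $\{f,g\}$. We call $e$ its *stem*.

**Lemma 5** *If none of (a)–(d) holds and $D\ne\{0,1\}$, then some network realizes a fork whose three ports have the same flexible sign.*

**Proof of Lemma 5.** We first find a fork on loose elements as a minor of a node.

*Case 1: $\Gamma$ is not $D$-tame.* By Lemma 4, (T2) fails, so some $K[L/G]$ is not a matroid. We apply a standard exchange argument. In this complex choose faces $I,J$ with $|I|<|J|$ such that no element of $J\setminus I$ can be added to $I$, and with $|I\setminus J|$ least. There is some $e\in I\setminus J$, since otherwise $I\subset J$. Put $C=I\setminus\{e\}$.

By minimality, $C+f$ is a face for some $f\in J\setminus I$. By minimality again, $C+f+g$ is a face for some other $g\in J\setminus I$. Now $C+e$ is a face, while $C+e+f$ and $C+e+g$ are not. So $K[\{e,f,g\}/(G\cup C)]$ is a fork.

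*Case 2: $\Gamma$ is $D$-tame.* Then $\Delta$ lacks the property paired with $D$ in (b)–(d). Hence some $\delta\in\Delta$ has a prime implicate with two literals that are falsified by flexible values. Let their atoms be $a,b$, and let $x$ falsify the implicate. Let $\delta'$ be the conjunction of $\delta$ with the complements of the implicate's other literals.

No model of $\delta'$ agrees with $x$ on both $a$ and $b$. By primality, some model agrees on $a$, and some model agrees on $b$. Let $\delta''$ be a copy of $\delta'$ with every atom except $a$ replaced by a fresh one. Write $b'$ for the copy of $b$, and copy the target values. Then

$$K_0(\delta'\wedge\delta'',x)[\{a^+,b^+,b'^+\}/\emptyset]$$

is a fork with stem $a^+$.

In either case, write $e,f,g$ for the elements of the fork, with stem $e$. Lemma 2 realizes the fork, and also its minors $B_2$ on $\{e,f\}$ and on $\{e,g\}$. Tying a port to one port of a separate $B_2$ simply replaces it by the other port of that $B_2$. So tying $f$ and $g$ to their counterparts in these two minors gives a fork whose ports all have the sign of $e$. □

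We next translate networks back into sequences of updates.

**Lemma 6** *A network whose ports are all exits yields, in polynomial time, a $\Delta$-base $\psi$, a sequence $\pi$ of $\Gamma$-updates, a target $x$, and a set $Q$ of atoms, with the following properties. Every atom occurs in $\psi$. The ports correspond one-to-one to the atoms outside $Q$. A set $F$ of ports is feasible iff some model of $\psi\diamond\pi$ agrees with $x$ on $Q$ and on the atoms of $F$.*

**Proof of Lemma 6.** Give the nodes disjoint sets of atoms. Then identify $p$ with $q$ whenever $\{p^+,q^-\}$ is a link. Each class of identified atoms is a chain through successively later nodes. It begins at a base node, because every entry is linked. It contains no other base node, because base nodes have no entries.

Consequently no two atoms of one node are identified, and the base nodes partition the atoms. Linked elements have the same sign, so the targets combine into a single $x$.

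Let $\psi$ be the conjunction of the base nodes. Its base complex is the direct sum of theirs. Let $\pi$ list the update nodes in order, and let $Q$ consist of the atoms whose last exit is a singleton link. The links are now exactly those of Lemma 1, and the ports are the last exits of the other atoms. Apply that lemma to $Q$ together with the atoms of $F$. □

The last ingredient allows the target alone to switch a requirement on or off. We write $[a=\tau]$ for the literal that gives $a$ the value $\tau$.

**Lemma 7** *Let $\sigma$ be flexible. There are an atom $a$, a $\Delta$-base $\chi$, a sequence $\rho$ of $\Gamma$-updates, and interpretations $y,y'$ such that, for $\tau\in\{0,1\}$:*

1. *$y\models(\chi\wedge[a=\tau])\diamond\rho$ iff $\tau=\sigma$.*
2. *$y'\models(\chi\wedge[a=\tau])\diamond\rho$.*

*The atoms of $\chi$ are exactly the atoms involved other than $a$.*

**Proof of Lemma 7.** Take a network realizing $B_4$ with sign $\sigma$, and fix its two exits. Each of its two entries can now be either dropped or fixed. This gives four networks without ports. In them the empty set is feasible unless both entries were fixed.

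Under the translation of Lemma 6, all four have the same sequence $\rho$ and target $y$. Their bases have the form $\chi_0\wedge[a=\tau]\wedge[b=\tau']$, with $a,b$ distinct and absent from $\chi_0$. The value $\sigma$ corresponds to dropping. So $y$ is a model of the result iff $\tau=\sigma$ or $\tau'=\sigma$. Taking $\chi=\chi_0\wedge[b=1-\sigma]$ gives the first claim.

When $\tau\ne\sigma$ and $\tau'=\sigma$, some run changes $a$. Hence some term of some update in $\rho$ mentions $a$. Take any run from a model of $\chi$ that uses this term at that step. Its endpoint $y'$ does not depend on the initial value of $a$, which gives the second claim. □

**Proof of Theorem 4.**

*Case 1: $D\ne\{0,1\}$.* Let $\sigma$ be the sign of the fork from Lemma 5. Every literal occurs in the same number $k\ge2$ of clauses of $\mathcal C_n$.

Start with a fork, and repeatedly tie a non-stem port to the stem of a new fork. This realizes a complex with maximal faces $\{e\}$ and $\{f_1,\dots,f_k\}$. Tying the stems of two copies gives a complex whose maximal faces are two disjoint $k$-element sets. Take one such network for each $v_i$. Label the ports on one side by the occurrences of $v_i$ in $\mathcal C_n$, and those on the other by the occurrences of $\neg v_i$.

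For each $\gamma\in\mathcal C_n$, take a network realizing $B_4$ with sign $\sigma$. Keep one exit as a port $c_\gamma$. Tie the other three ports to the ports labelled by the three literal occurrences in $\gamma$.

We claim that $\{c_\gamma\mid\gamma\in\beta\}$ is feasible iff $\beta$ is satisfiable. If $c_\gamma$ is selected, one of the other three ports of its $B_4$ is not, so a port for a literal of $\gamma$ must be selected. Ports for complementary literals cannot both be selected. Hence feasibility gives a satisfying assignment.

Conversely, given a satisfying assignment, select the ports of all true literals. For $\gamma\in\beta$, select all ports of its $B_4$ except one that is tied to a true literal. For $\gamma\notin\beta$, select all except $c_\gamma$. This meets every tie and proves the claim.

The network has $O(n^3)$ nodes of bounded size. Apply Lemma 6 to obtain $\psi,\pi,x,Q$, and let $a_\gamma$ be the atom of $c_\gamma$. For each $\gamma$, take a copy $\chi_\gamma,\rho_\gamma,y_\gamma,y'_\gamma$ of the objects in Lemma 7, with $a$ renamed to $a_\gamma$ and all other atoms fresh.

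Let $\psi_n=\psi\wedge\bigwedge_\gamma\chi_\gamma$, and let $\pi_n$ be $\pi$ followed by all the $\rho_\gamma$. Let $x_\beta$ agree with $x$ on $Q$, with $y_\gamma$ for $\gamma\in\beta$, and with $y'_\gamma$ for $\gamma\notin\beta$.

The sequence $\pi$ touches none of the fresh atoms. The copies have pairwise disjoint sets of atoms, all outside $Q$. By Lemma 7, therefore, $x_\beta\models\psi_n\diamond\pi_n$ iff some model of $\psi\diamond\pi$ agrees with $x$ on $Q$ and gives $a_\gamma$ the value $\sigma$ for every $\gamma\in\beta$. By Lemma 6 and the claim, this holds iff $\beta$ is satisfiable.

Every atom occurs in $\psi_n$, which is satisfiable. If $\Delta=\emptyset$, it is therefore a term that assigns every atom.

*Case 2: $D=\{0,1\}$.* By Lemma 4, $\Gamma$ is $\{0,1\}$-tame. Since (a) fails, $\Delta$ is not Horn, dual Horn, Krom, or affine. In particular $\Delta\ne\emptyset$. Here we adapt the argument of Delgrande et al. (2008, Theorem 19).

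Take a new atom $a_\gamma$ for each $\gamma\in\mathcal C_n$, and apply Schaefer's theorem to each four-literal clause $\neg a_\gamma\vee\gamma$. This gives a $\Delta$-base $\psi$ of polynomial size, over the $a_\gamma$ and a set $Z$ of other atoms, such that

$$\exists Z.\,\psi\quad\text{is equivalent to}\quad\exists v_1\cdots\exists v_n.\bigwedge_{\gamma\in\mathcal C_n}(\neg a_\gamma\vee\gamma).$$

For each $z\in Z$, put into $\pi_n$ a copy of $\nu$ with $q_*$ renamed to $z$ and all other atoms fresh. Obtain $\psi_n$ by conjoining to $\psi$ the literals that give these fresh atoms their values under $y_*$. Let $x_\beta$ agree with $y_*$ on every copy, and make $a_\gamma$ true iff $\gamma\in\beta$.

No update changes any $a_\gamma$, so a run ending in $x_\beta$ shows that $\beta$ is satisfiable. Conversely, if $\beta$ is satisfiable, some model of $\psi_n$ agrees with $x_\beta$ on all the $a_\gamma$. Using the copy of $t_*$ at every step leads from that model to $x_\beta$. □

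## References

Cadoli, M., Donini, F. M., Liberatore, P., & Schaerf, M. (1999). The size of a revised knowledge base. *Artificial Intelligence*, 115(1), 25–64.

Creignou, N., Ktari, R., & Papini, O. (2018). Belief update within propositional fragments. *Journal of Artificial Intelligence Research*, 61, 807–834.

Delgrande, J., Jin, Y., & Pelletier, F. J. (2008). Compositional belief update. *Journal of Artificial Intelligence Research*, 32, 757–791. Also arXiv:1401.3431.

Edmonds, J. (1979). Matroid intersection. *Annals of Discrete Mathematics*, 4, 39–49.

Eiter, T., & Gottlob, G. (1992). On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence*, 57, 227–270.

Feder, T. (2001). Fanout limitations on constraint systems. *Theoretical Computer Science*, 255, 281–293.

Feder, T., & Ford, D. (2006). Classification of bipartite Boolean constraint satisfaction through delta-matroid intersection. *SIAM Journal on Discrete Mathematics*, 20(2), 372–394.

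Gogic, G., Papadimitriou, C. H., & Sideri, M. (1998). Incremental recompilation of knowledge. *Journal of Artificial Intelligence Research*, 8, 23–37.

Kazda, A., Kolmogorov, V., & Rolínek, M. (2018). Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Transactions on Algorithms*, 15(2). Also arXiv:1602.03124.

Liberatore, P. (1997). The complexity of iterated belief revision. In *Proceedings of ICDT '97*.

Liberatore, P. (2000). The complexity of belief update. *Artificial Intelligence*, 119, 141–190.

Oxley, J. (2011). *Matroid Theory* (2nd edition). Oxford University Press.

Schaefer, T. J. (1978). The complexity of satisfiability problems. In *Proceedings of STOC '78*, 216–226.

Scheck, S., Niveau, A., & Zanuttini, B. (2021). Knowledge compilation for nondeterministic action languages. In *Proceedings of ICAPS*, 31.

Winslett, M. (1990). *Updating Logical Databases*. Cambridge University Press.
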